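# A Sharp Settling-Time Threshold for Quadrotors Carrying a Rigid Body on Multi-Link Cables

Claude

*Autonomous unpublished manuscript*

*This paper determines how quickly a rigid body hanging from quadrotors can be stabilized when each cable consists of $N$ undamped rigid links and $N$ is large. A controller settles by time $T$ if, from that time on, every sufficiently small initial error is at least halved in an energy norm. For loaded vertical cables with equal links and a controllable linearization, there is a threshold at $T=4\sqrt{L/g}$, where $L$ is the length of the longest cable. Below it, every continuously differentiable state feedback, with or without integral terms, needs a gain exponential in $N$, and such a gain suffices. Above it, the geometric controller of Goodarzi and Lee settles with gains polynomial in $N$. The threshold is independent of the payload and of the number of quadrotors, and inclining the cables cannot lower it. Suitable unequal links move it to any value above the round-trip time of a wave on the continuous cables.*

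## Nomenclature

| Symbol | Meaning |
|---|---|
| $n$, $N$ | Number of quadrotors, number of links per cable |
| $m_0,J_0$; $m_i,J_i$ | Mass and inertia of the payload; of the $i$-th quadrotor |
| $L_i,\lambda_i,\rho_i$ | Length, linear density and attachment point of the $i$-th cable |
| $f_i,M_i$ | Thrust and moment of the $i$-th quadrotor |
| $g$, $e_3$ | Gravitational acceleration, downward unit vector |
| $C$ | Positive constant, independent of $N$ and of the controller |

## 1 Introduction

Quadrotors that share a suspended load must suppress the vibration of their cables as well as the swing of the load. Goodarzi and Lee [1] model each cable as a chain with any number of links. Assuming that the linearized system is controllable, they stabilize the hanging equilibrium with a linear force command and a geometric attitude loop. Controllability of a chain on a cart is studied in [2], and differential flatness of multi-link aerial systems in [3].

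For a fixed number of links, controllability allows any settling time. However, links are added to represent a cable more faithfully, so it matters which settling times remain affordable as their number grows.

The continuous cable suggests an answer. Petit and Rouchon [4] steer heavy chains between rest states in any time longer than the round trip of a transverse wave. This time is $4\sqrt{L/g}$ for an unloaded chain, and it tends to zero as the load increases. Krstic [5] has recently stabilized the unloaded continuous chain at any prescribed rate.

Discrete waves behave differently. Finite differences on a uniform string are not uniformly observable in any time [6], and the loss is exponential in the number of cells [7]. Aydın [7] also finds sharp times for schemes whose waves cross the mesh without reflection, but a chain of point masses is not such a scheme. The closest earlier work is that of Ervedoza, Marica and Zuazua [8], who restore uniform observability by refining the mesh toward the observed end. The bending of discrete rays behind this effect is described in [9,10]. On a hanging chain, the increase of tension with height has a similar effect. These studies concern a single string with prescribed boundary conditions. To our knowledge, no sharp time and no lower bound on feedback gains has been obtained for the coupled system of [1].

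The contributions of this paper, for large $N$, are as follows. (i) With equal links, a smooth feedback with integral terms needs exponential gain to settle before $4\sqrt{L/g}$, however heavy the load is. (ii) The proof rests on a bound for the overshoot of a stabilizing feedback in terms of the logarithm of its gain. (iii) For vertical cables, under the controllability assumption of [1], the controller of [1] settles by any later time with polynomial gains, and by any earlier time with exponential gains. (iv) We construct unequal links for which the exact threshold is any prescribed value above the continuous round-trip time.

Section 2 formulates the problem. Section 3 gives the lower bound and Section 4 the matching controller. Section 5 evaluates the thresholds for an example.

## 2 Problem Formulation

### 2.1 Model and equilibria

We use the mechanical model of [1] without disturbances, and number the links upward. Joint $0$ of cable $i$ is at the attachment point, and joint $N$ is at the mass center of the quadrotor. Link $j$ joins joints $j-1$ and $j$. Its length is
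$$l_{ij}=S_i(j/N)-S_i((j-1)/N),$$
where the *grading* $S_i:[0,1]\to[0,L_i]$ is a fixed smooth bijection with $S_i'>0$. Its mass $\mu_{i,j-1}=\lambda_il_{ij}$ is placed at joint $j-1$. Equal links correspond to $S_i(\theta)=L_i\theta$. Quadrotor $i$, with attitude $R_i$, produces the force $u_i=-f_iR_ie_3$ and the moment $M_i$.

An equilibrium with payload attitude $R_0=I$ is specified by the forces $F_i$ that the cables exert on the payload. They are independent of $N$ and satisfy $\sum F_i=-m_0ge_3$ and $\sum\rho_i\times F_i=0$. We assume that every cable is loaded, meaning that $W_i=-F_i\cdot e_3>0$. Let $H_i$ be the magnitude of the horizontal part of $F_i$. The equilibrium is *vertical*, as in [1], if all $H_i$ vanish. The tension at arc length $s$ is
$$\sigma_i(s)=\sqrt{H_i^2+(W_i+\lambda_igs)^2}.$$
Define
$$k_{ij}=\frac{\sigma_i(S_i(j/N))}{l_{ij}},\qquad \bar k_i=\frac{\sigma_i\circ S_i}{S_i'},\qquad \bar\mu_i=\lambda_iS_i',\qquad c_i=\sqrt{\bar k_i/\bar\mu_i}.$$
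Thus $k_{ij}=N\bar k_i(j/N)+O(1)$ and $\mu_{ij}=\bar\mu_i(j/N)/N+O(N^{-2})$.

We assume throughout that each $c_i$ is strictly increasing, and put
$$\tau_i=2\int_0^1\frac{d\theta}{\sqrt{c_i(\theta)^2-c_i(0)^2}},\qquad \tau=\max_i\tau_i. \tag{1}$$
Equal links satisfy this assumption, since then $c_i^2=\sigma_i(L_i\theta)/(\lambda_iL_i^2)$ and $0<(c_i^2)'\le g/L_i$, with equality when $H_i=0$. Writing $L=\max L_i$, we obtain
$$\tau\ge4\sqrt{L/g}\quad\text{for equal links, with equality at a vertical equilibrium.} \tag{2}$$

### 2.2 Linearized dynamics

Let $p=(\delta x_0,\eta_0)\in\mathbb R^6$ be the variation of the position and attitude of the payload. Let $\mathbf x$ consist of $p$ and the variations of the link directions. It determines the joint displacements $r_{ij}$. These are constrained only by
$$r_{i0}=P_ip:=\delta x_0+\eta_0\times\rho_i$$
and by $r_{ij}-r_{i,j-1}$ being normal to link $j$.

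Let $\eta_i$ be the attitude variation of quadrotor $i$. Put $\zeta=(\mathbf x,\dot{\mathbf x})$, $z=(\zeta,(\eta_i,\dot\eta_i)_{i=1}^n)$ and $w=(\delta f_i,M_i)_{i=1}^n\in\mathbb R^{4n}$. With $\mathbf M_0=\operatorname{diag}(m_0I,J_0)$, define
$$\mathbf x^T\mathbf M\mathbf x=p^T\mathbf M_0p+\sum_i\Big(m_i|r_{iN}|^2+\sum_{j=0}^{N-1}\mu_{ij}|r_{ij}|^2\Big).$$
In fixed units, the energy norms are
$$\|\zeta\|^2=\dot{\mathbf x}^T\mathbf M\dot{\mathbf x}+|p|^2+\sum_{i,j}k_{ij}|r_{ij}-r_{i,j-1}|^2,\qquad \|z\|^2=\|\zeta\|^2+\sum_{i=1}^n(|\eta_i|^2+|\dot\eta_i|^2).$$
They differ from the Euclidean norms of the coordinates by a factor of at most $CN^{3/2}$. Operator norms and adjoints refer to the energy norms.

**Proposition 1.** *The linearized equations are*
$$\mathbf M\ddot{\mathbf x}+\mathbf G\mathbf x=\mathbf B\,\delta u,\qquad \delta u_i=-R_{i_d}(\delta f_ie_3+f_{i_d}\eta_i\times e_3),\qquad J_i\ddot\eta_i=M_i. \tag{3}$$
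*Here the subscript $d$ marks equilibrium values, $\mathbf B^T\mathbf x=(r_{1N},\dots,r_{nN})$, and*
$$\mathbf x^T\mathbf G\mathbf x=p^T\mathbf G_0p+\sum_{i,j}k_{ij}|r_{ij}-r_{i,j-1}|^2,\qquad p^T\mathbf G_0p=-\sum_iF_i\cdot\big(\eta_0\times(\eta_0\times\rho_i)\big).$$
*Write (3) as $\dot z=\mathbb Az+\mathbb Bw$, and its first equation as $\dot\zeta=A_0\zeta+B_0\delta u$. There is $a\ge1$, independent of $N$, such that*
$$\|e^{\mathbb At}\|\le e^{a|t|},\qquad\|\mathbb A\|\le aN,\qquad\|\mathbb B\|\le a,\qquad|r_{ij}|\le a\|\zeta\|, \tag{4}$$
*and the same bounds hold for $A_0,B_0$.*

*Proof.* See Appendix A.

### 2.3 Control problem

A controller is *admissible* if it is a $C^1$ feedback of the state and of finitely many integral terms, it preserves the equilibrium, and its linearization from $z$ to $w$ has a transfer function $-K(s)$ of the form
$$K(s)=K_0+K_1s^{-1}+\dots+K_ds^{-d}.$$
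The integral terms start at zero. The *gain* is $\Gamma=\sum\|K_m\|$. The controller of [1] is admissible with $d=2$, because its saturation is inactive near the equilibrium.

We also use $z$ as local coordinates for the nonlinear system. A controller *settles by time $T$* if its nonlinear closed loop satisfies
$$\|z(t)\|\le\tfrac12\|z(0)\|\quad\text{for all }t\ge T$$
whenever $z(0)$ lies in some neighborhood of zero, which may depend on $N$.

Let $\Phi(t)$ be the map $z(0)\mapsto z(t)$ of the linearized closed loop. Differentiating with respect to $z(0)$ shows that settling by time $T$ implies $\|\Phi(t)\|\le\frac12$ for $t\ge T$. Let $\Gamma_N(T)$ be the infimum of the gains of admissible controllers that settle by time $T$.

## 3 LOWER BOUND FOR ADMISSIBLE CONTROLLERS

The ray picture of [9,10] explains (1), although the proofs do not use it. A wave packet of frequency $2Nv$ moves according to $\dot\theta^2=c_i(\theta)^2-v^2$. On a vertical cable with equal links, it therefore accelerates upward at $g/2$, whatever the load. A packet that leaves the quadrotor and turns around just above the payload is away from both ends for a time close to $4\sqrt{L/g}$.

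**Proposition 2.** *Let $0<T<\tau_i$. There is $\beta>0$ with the following property for all large $N$. On a subspace $V$ of initial states, of dimension at least $\beta N$, every solution of (3) with any input satisfies*
$$\|z(t)\|\ge\|z(0)\|-e^{-\beta N}\max_{0\le t'\le t}\big(|r_{i0}(t')|+|r_{iN}(t')|\big),\qquad0\le t\le T.$$

*Proof.* See Appendix B.

In the linearized system, removing such a vibration early thus requires an exponentially large excursion of the payload or of a quadrotor. This does not yet bound the gain. Closed loops can peak [11], and Gronwall's inequality allows an overshoot as large as $e^{C\Gamma}$. The next result shows that stability excludes an overshoot of that size.

**Proposition 3.** *Fix $T>0$. If an admissible controller has gain $\Gamma\le e^N$ and $\Phi$ is bounded on $[0,\infty)$, then*
$$\|\Phi(t)\|\le\exp\Big(C\sqrt{N\log(2+\Gamma)}\Big),\qquad0\le t\le T.$$

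*Proof.* See Appendix C.

**Proposition 4.** *Let $0<T<\tau$. There is $\kappa>0$ such that, for all large $N$, every admissible controller with bounded $\Phi$ and gain at most $e^{\kappa N}$ satisfies*
$$\|\Phi(t)z\|\ge(1-e^{-\kappa N})\|z\|,\qquad0\le t\le T,$$
*on a subspace of dimension at least $\kappa N$ that does not depend on the controller. In particular, $\Gamma_N(T)\ge e^{\kappa N}$.*

*Proof.* Choose $i$ with $\tau_i>T$. For a unit vector $z\in V$ and $\kappa\le1$, Propositions 2 and 3 and (4) give $\|\Phi(t)z\|\ge1-2a\,e^{-\beta N+C\sqrt\kappa N}$ when $N$ is large. Take $\kappa$ with $\kappa+C\sqrt\kappa<\beta$. A controller that settles by time $T$ has bounded $\Phi$ and $\|\Phi(T)\|\le\frac12$, so its gain exceeds $e^{\kappa N}$. ∎

By (2), for equal links this applies to every $T<4\sqrt{L/g}$, including at equilibria where the quadrotors spread apart to increase the tension.

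## 4 CONTROL SYSTEM DESIGN ATTAINING THE BOUND

In this section the equilibrium is vertical, and $(c_i^2)'\ge b>0$ for all $i$. For equal links we can take $b=g/L$. We also assume:

**(P)** No nonzero solution of $\mathbf M_0\ddot p+\mathbf G_0p=0$ has $P_ip\equiv0$ for all $i$.

This holds whenever three attachment points are not collinear. It also follows from the assumption of [1] that the first equation of (3) is controllable. Indeed, a solution violating (P) gives a free motion $\mathbf x^\circ$ with all joints at rest. Then
$$\Omega(\zeta^\circ,\zeta)=\mathbf x^{\circ T}\mathbf M\dot{\mathbf x}-\dot{\mathbf x}^{\circ T}\mathbf M\mathbf x \tag{5}$$
is constant along every controlled motion $\zeta$, which contradicts controllability.

### 4.1 Simplified dynamic model

As in [1], we first regard the forces $\delta u$ as inputs.

**Proposition 5.** *Under the assumptions of this section, for $T>0$ and all large $N$, the solutions of $\dot\zeta=A_0\zeta$ satisfy*
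$$\int_0^T|\mathbf B^T\mathbf x|^2dt\ge\gamma\|\zeta(0)\|^2,\qquad\gamma=\begin{cases}N^{-9},&T>4/\sqrt b,\\e^{-CN},&T\le4/\sqrt b.\end{cases}$$

*Proof.* See Appendix D.

We choose the force command by the weighted Gramian method of Komornik and Urquiza [12,13]. For $\alpha>2a$, set
$$\bar u=u_d-B_0^*\mathcal W^{-1}\zeta,\qquad\mathcal W=\int_0^\infty e^{-\alpha t}e^{-A_0t}B_0B_0^*e^{-A_0^*t}dt. \tag{6}$$
This is a PD law in $\mathbf x$ and $\dot{\mathbf x}$, of the form used in [1].

### 4.2 Full dynamic model

Let $R_{i_c}$ have third column $-\bar u_i/|\bar u_i|$, and first column along the projection of $e_1$ normal to it. Let $\Omega_i$ and $\Omega_{i_c}$ be the angular velocities of $R_i$ and $R_{i_c}$, and put $\tilde R_i=R_i^TR_{i_c}$. The controller of [1], with its integral gains set to zero, is
$$\begin{aligned}f_i&=-\bar u_i\cdot R_ie_3,\\M_i&=-k_Re_{R_i}-k_\Omega e_{\Omega_i}+\tilde R_i\Omega_{i_c}\times J_i\tilde R_i\Omega_{i_c}+J_i\tilde R_i\dot\Omega_{i_c},\end{aligned} \tag{7}$$
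where $e_{R_i}=\frac12(\tilde R_i^T-\tilde R_i)^\vee$ and $e_{\Omega_i}=\Omega_i-\tilde R_i\Omega_{i_c}$. The derivatives of $R_{i_c}$ are computed from the equations of motion. Since $\dot\zeta$ and $\ddot\zeta$ do not involve the moments, (7) is a smooth state feedback near the equilibrium.

**Proposition 6.** *Under the assumptions of this section, let $T>0$. For all large $N$ there are $\alpha,k_R,k_\Omega$ such that (6)–(7) locally exponentially stabilizes the nonlinear system and settles by time $T$. Its gain is at most $N^C$ if $T>4/\sqrt b$, and at most $e^{CN}$ otherwise.*

*Proof.* See Appendix E.

### 4.3 The threshold

The longest round-trip time of a wave on the continuous cables is
$$\tau_w=\max_i\tau_{w,i},\qquad\tau_{w,i}=2\int_0^{L_i}\sqrt{\lambda_i/\sigma_i(s)}\,ds.$$

**Proposition 7.** *Consider a vertical equilibrium with loaded cables that satisfies (P).*

*(i) For equal links, with $\tau=4\sqrt{L/g}$ and $N$ large,*
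$$e^{\kappa N}\le\Gamma_N(T)\le e^{CN}\quad\text{if }0<T<\tau,\qquad\qquad\Gamma_N(T)\le N^C\quad\text{if }T>\tau, \tag{8}$$
*where $\kappa,C>0$ may depend on $T$.*

*(ii) For every $\tau'>\tau_w$ there are gradings for which (8) holds with $\tau=\tau'$.*

*(iii) All gradings with strictly increasing $c_i$ have $\tau>\tau_w$.*

*Proof.* If $c_i^2=c_i(0)^2+b_i\theta$ with $b_i>0$, then $\tau_i=4/\sqrt{b_i}$. Propositions 4 and 6, with $b=\min b_i$, then give (8). Equal links have $b_i=g/L_i$, which proves (i).

For (ii), take $b_i=16/\tau'^2$. As $c_i(0)$ increases from $0$ to $\infty$, the integral $2\int_0^1d\theta/c_i$ decreases from $\tau'$ to $0$. Choose $c_i(0)>0$ so that it equals $\tau_{w,i}$, and define $S_i$ by
$$\int_0^{S_i(\theta)}\sqrt{\lambda_i/\sigma_i(s)}\,ds=\int_0^\theta\frac{d\theta'}{c_i(\theta')}.$$
This is a grading, and differentiation gives $\bar k_i/\bar\mu_i=c_i^2$.

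For (iii), every grading satisfies $\tau_{w,i}=2\int_0^1d\theta/c_i$. This is less than $\tau_i$ because $c_i(0)>0$. ∎

## 5 NUMERICAL EXAMPLE

For vertical cables,
$$\tau_{w,i}=4\sqrt{L_i/g}\,\big(\sqrt{1+q_i}-\sqrt{q_i}\big),\qquad q_i=W_i/(\lambda_igL_i).$$
The first example of [1] has four equally loaded cables, each of length $0.75$ m and mass $0.05$ kg, attached at the corners of a box of mass $0.5$ kg. Condition (P) holds. The formulas give the following values for that payload and two heavier ones.

| Payload mass | Continuous round trip $\tau_w$ | Threshold for equal links |
|---|---|---|
| 0.5 kg | 0.320 s | 1.106 s |
| 5 kg | 0.110 s | 1.106 s |
| 50 kg | 0.035 s | 1.106 s |

In the first row, the grading with $c_i^2$ proportional to $1+8\theta$ lowers the threshold to $\sqrt2\,\tau_w=0.453$ s. Its lowest link is about $2.5$ times as long as its highest. These numbers describe the limit in which the same cables are divided into more links. They are not gain estimates for the five links simulated in [1].

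## 6 Conclusions

For equal links, the local stabilization result of [1] can be sharpened to any settling time above $4\sqrt{L/g}$ with polynomial gains, and no admissible controller reaches a shorter time without exponential gains. Heavier loads, more quadrotors and inclined cables do not remove this limit, whereas shortening the links toward the quadrotors lowers it. The analysis does not decide the case $T=\tau$, and it does not cover joint damping or nonsmooth feedback for the nonlinear system.

## Appendix A: Proof for Proposition 1

### A.1 Lagrangian

Let $d_{ij}$ be the unit vector from joint $j-1$ to joint $j$. Put $t_{ij}=F_i-\lambda_iS_i(j/N)ge_3$ and $u_{i_d}=t_{iN}-m_ige_3$. The potential of gravity together with the constant thrusts $u_{i_d}$ is
$$-\sum_iF_i\cdot R_0\rho_i-\sum_{i,j}l_{ij}t_{ij}\cdot d_{ij}.$$
It is stationary at $R_0=I$, $d_{ij}=t_{ij}/|t_{ij}|$. Since $l_{ij}\delta d_{ij}=r_{ij}-r_{i,j-1}$, its quadratic part is $\frac12\mathbf x^T\mathbf G\mathbf x$. The kinetic energy, apart from the rotation of the quadrotors, has quadratic part $\frac12\dot{\mathbf x}^T\mathbf M\dot{\mathbf x}$. The remaining forces $\delta u_i$ act at the joints $N$. Linearizing $-f_iR_ie_3$ and Euler's equation completes (3).

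### A.2 Bounds

Since $\sum_j1/k_{ij}\le C$, the Cauchy–Schwarz inequality gives $|r_{ij}|\le C\|\zeta\|$.

Write $|\mathbf x|_M^2=\mathbf x^T\mathbf M\mathbf x$ and $|\mathbf x|_S=\|(\mathbf x,0)\|$. Then
$$|\mathbf B^T\mathbf x|\le C|\mathbf x|_M,\qquad|\mathbf x|_M\le C|\mathbf x|_S,\qquad|\mathbf x|_S\le CN|\mathbf x|_M,\qquad|\mathbf x^T\mathbf G\mathbf x'|\le C|\mathbf x|_S|\mathbf x'|_S.$$
These bound $\mathbb A,A_0$ by $CN$ and $\mathbb B,B_0$ by $C$. The exponential bounds follow from
$$\tfrac12\tfrac d{dt}\|\zeta\|^2=\dot{\mathbf x}^T\mathbf B\,\delta u+\dot p^T(I-\mathbf G_0)p$$
and the last two equations of (3). ∎

### A.3 Scalar chains

We record the equations used below. Fix a cable and drop its index. Let $\nu$ be a unit normal to a vertical plane that contains the cable, and put $y_j=\nu\cdot r_j$. Displacing one interior joint along $\nu$ respects the linearized constraints. Hence, for any input,
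$$\mu_j\ddot y_j=\phi_{j+1}-\phi_j\quad(1\le j<N),\qquad\phi_j=k_j(y_j-y_{j-1}). \tag{9}$$

At a vertical equilibrium, $\nu=e_1,e_2$ give $2n$ such chains, and $e_3\cdot r_{ij}=e_3\cdot r_{iN}$ for all $j$. If also $\delta u=0$, then
$$m_i\ddot y_N=-\phi_N. \tag{10}$$
Varying $p$ with the link directions fixed then gives
$$\Big(\mathbf M_0+\sum_i\mu_{i0}P_i^TP_i\Big)\ddot p+\mathbf G_0p=\sum_iP_i^T\big(\boldsymbol\phi_{i1}-\bar m_i(e_3\cdot\ddot r_{iN})e_3\big). \tag{11}$$
Here $\bar m_i=m_i+\sum_{j=1}^{N-1}\mu_{ij}$, and $\boldsymbol\phi_{i1}$ is the horizontal vector formed by the two values of $\phi_1$ for cable $i$.

## Appendix B: Proof for Proposition 2

We construct vibrations of the chain (9) with clamped ends that are exponentially small next to both ends. The argument compares a density of frequencies with a sampling rate, in the spirit of [14].

### B.1 Counting frequencies

With $y_0=y_N=0$, write (9) as $\ddot y+\mathcal Ly=0$. The operator $\mathcal L$ is positive and self-adjoint for $\langle y,y'\rangle=\sum_{j=1}^{N-1}\mu_jy_jy_j'$. Let $\psi_m$ be its orthonormal eigenvectors, with eigenvalues $\omega_m^2$. For $v>0$,
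$$\frac1N\#\{m:\omega_m\le2Nv\}\longrightarrow\frac2\pi\int_0^1\arcsin\min\{1,v/c(\theta)\}\,d\theta. \tag{12}$$

To prove this, divide the chain into $J$ pieces, and bound the masses and stiffnesses above and below by constants on each piece. The min–max principle then bounds every frequency on both sides. After symmetrization, each comparison matrix differs by rank $O(J)$ from a direct sum of constant tridiagonal blocks, so the counts differ by $O(J)$. A block of size $d$ and speed $c$ has frequencies $2Nc\sin\frac{m\pi}{2(d+1)}$, $1\le m\le d$. Letting $N\to\infty$ and then $J\to\infty$ gives (12).

By Fubini's theorem, the right side of (12) is a primitive of $\tau(v)/\pi$, where
$$\tau(v)=2\int_{c>v}(c^2-v^2)^{-1/2}d\theta.$$
Fatou's lemma gives $\liminf_{v\downarrow c(0)}\tau(v)\ge\tau_i$. Fix $T'\in(T,\tau_i)$, and choose $c(0)<v_1<v_2$ with $\tau(v)>T'$ on $[v_1,v_2]$. Put $\Delta=N(v_2-v_1)$. For large $N$, the set
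$$\mathcal I=\{m:2Nv_1<\omega_m\le2Nv_2\}$$
has at least $\Delta T'/\pi$ elements.

Consider the clamped solutions
$$\chi(t)=\operatorname{Re}\sum_{m\in\mathcal I}a_me^{\mathrm i\omega_mt}\psi_m,\qquad a_m\in\mathbb C.$$
Let $z_\chi(t)$ be the state in which the interior joints of this cable have displacements $\chi_j\nu$ and velocities $\dot\chi_j\nu$, while everything else is at equilibrium. Then $\|z_\chi(t)\|^2=\sum\omega_m^2|a_m|^2$, which we normalize to $1$. Since $\sum_m\psi_m(j)^2=1/\mu_j\le CN$, we have $\sum_m|a_m\psi_m(j)|\le1$ for large $N$.

### B.2 The end at the payload

Choose $\theta_1\in(0,1)$ with $c(\theta_1)<v_1$. There is $\epsilon>0$ such that, for large $N$,
$$\mu_j\omega_m^2\ge(4+\epsilon)\max(k_j,k_{j+1})\qquad(m\in\mathcal I,\ 1\le j\le\theta_1N).$$
The eigenvalue equation is
$$k_{j+1}\psi_m(j+1)+k_j\psi_m(j-1)=(k_j+k_{j+1}-\mu_j\omega_m^2)\psi_m(j).$$
In this range, $|\psi_m(j-1)|\le|\psi_m(j)|$ therefore implies $|\psi_m(j+1)|\ge(1+\epsilon)|\psi_m(j)|$. Induction from $\psi_m(0)=0$ gives $|\psi_m(1)|\le C\sqrt N(1+\epsilon)^{-\theta_1N}$. Thus $\chi_1$ and $\dot\chi_1$ are exponentially small at all times.

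### B.3 The end at the quadrotor

Choose $\delta>0$ with $(1+\delta)(T+4\delta)<T'$, and define
$$f(s)=\sum_{m\in\mathcal I}a_m\psi_m(N-1)e^{\mathrm i(\omega_m-Nv_1-Nv_2)s}.$$
Then $|f(s)|\le e^{\Delta|\operatorname{Im}s|}$.

Require $f$ to vanish at the zeros of $\sin((1+\delta)\Delta s)$ in $[-2\delta,T+2\delta]$. These are at most $(1+\delta)(T+4\delta)\Delta/\pi+1$ linear conditions. They leave a space of coefficients whose dimension is at least a positive multiple of $N$. Let $V$ be the corresponding space of states $z_\chi(0)$.

Fix $t\in[0,T]$. Take the rectangle $|\operatorname{Im}s|\le\delta$ whose vertical sides lie midway between consecutive zeros of the sine, on either side of $t$ and at distances in $[\delta,2\delta]$ from it. The function
$$h(s)=\frac{f(s)\,e^{-\Delta(s-t)^2/2}}{\sin((1+\delta)\Delta s)}$$
is holomorphic on this rectangle. At a boundary point $s=t+\xi+\mathrm i\upsilon$, the sine has modulus at least $\frac14e^{(1+\delta)\Delta|\upsilon|}$ for large $N$. Hence
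$$|h(s)|\le4\exp\big(-\delta\Delta|\upsilon|+\Delta\upsilon^2/2-\Delta\xi^2/2\big)\le4e^{-\Delta\delta^2/2}.$$
The maximum principle gives $|\chi_{N-1}(t)|\le|f(t)|\le4e^{-\Delta\delta^2/2}$. Since $|\ddot\chi_{N-1}|\le CN^2$, interpolation shows that $\dot\chi_{N-1}$ is also exponentially small on $[0,T]$.

### B.4 Pairing with a controlled motion

Let $z$ solve (3) with $z(0)=z_\chi(0)\in V$. Its energy inner product with $z_\chi$ is
$$(z,z_\chi)=\langle\dot y,\dot\chi\rangle+\langle y,\mathcal L\chi\rangle-k_1y_0\chi_1-k_Ny_N\chi_{N-1}.$$
By (9),
$$\frac d{dt}\big(\langle\dot y,\dot\chi\rangle+\langle y,\mathcal L\chi\rangle\big)=k_1y_0\dot\chi_1+k_Ny_N\dot\chi_{N-1}.$$
The inner product starts at $1$, and $k_j\le CN$. For a sufficiently small $\beta>0$, the two end estimates therefore give
$$\|z(t)\|\ge(z(t),z_\chi(t))\ge1-e^{-\beta N}\max_{[0,t]}(|y_0|+|y_N|).\qquad∎$$

## Appendix C: Proof for Proposition 3

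### C.1 Return difference

Define
$$\mathcal R(s)=(s-\mathbb A)^{-1},\qquad D(s)=\det\big(I_{4n}+K(s)\mathcal R(s)\mathbb B\big),\qquad\Lambda=4n\log(2+\Gamma).$$
If $\operatorname{Re}s\ge2a$ or $|s|\ge2aN$, then (4) gives $\|\mathcal R\|\le1/a$, and also $\|K\|\le\Gamma$. On these two regions $D$ is therefore holomorphic, and
$$U=\Lambda-\log|D|\ge0.$$
Moreover $D(\infty)=1$.

Since $\Phi$ is bounded, its Laplace transform $\hat\Phi$ exists for $\operatorname{Re}s>0$ and satisfies $(s-\mathbb A+\mathbb BK)\hat\Phi=I$. Hence $D$ has no zero with $\operatorname{Re}s\ge2a$, and $U$ is harmonic there. We claim that
$$U(s)\le C\Lambda(1+N/x)\qquad\text{when }\operatorname{Re}s=2a+x,\ x>0. \tag{13}$$

### C.2 Proof of (13)

First let $|s|\ge8aN$, and use the variable $q=2aN/s$, so that $|q|\le\frac14$. The Poisson–Jensen formula in the unit disc gives
$$U=h+\sum_mG_m,\qquad G_m(q)=\log\left|\frac{1-\bar q_mq}{q-q_m}\right|.$$
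Here $h\ge0$ is harmonic, and the $q_m=2aN/s_m$ correspond to the zeros $s_m$ of $D$. At the origin, $h(0)+\sum G_m(0)=\Lambda$.

Harnack's inequality in the disc of radius $\frac12$ bounds $h(q)$, and each $G_m(q)$ with $|q_m|\ge\frac12$, by three times its value at $0$.

Suppose $|q_m|<\frac12$. We have $|q-q_m|=|q_m||s-s_m|/|s|$ and $|s-s_m|\ge x$. Thus
$$G_m(q)\le\log\frac{2(1+|s_m|/x)}{|q_m|}\le2G_m(0)+\log(2+4aN/x)\le C(1+N/x)G_m(0),$$
where the last step uses $G_m(0)\ge\log2$. Summing proves (13) for $|s|\ge8aN$.

In particular $U(s_0)\le C\Lambda$ at $s_0=8aN$. For $|s|\le8aN$, Harnack's inequality in the half-plane $\operatorname{Re}s>2a$ gives
$$U(s)\le\Big(2+\frac{|s-s_0|^2}{x(s_0-2a)}\Big)U(s_0),$$
which completes (13).

### C.3 Inversion

We have
$$\hat\Phi-\mathcal R=-\mathcal R\mathbb B(I+K\mathcal R\mathbb B)^{-1}K\mathcal R,\qquad\|(I+K\mathcal R\mathbb B)^{-1}\|\le(1+\Gamma)^{4n-1}/|D|.$$
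Hence $\|\hat\Phi-\mathcal R\|\le a\|\mathcal R\|^2e^U$. The integral of $\|\mathcal R\|^2$ over the line $\operatorname{Re}s=2a+x$ is at most $CN$, because $\|\mathcal R\|\le2/|s|$ for $|s|\ge2aN$. Laplace inversion gives
$$\|\Phi(t)\|\le e^{at}+CN\exp\big((2a+x)t+C\Lambda(1+N/x)\big).$$
Take $x=\sqrt{N\Lambda}$ and use $\Lambda\le CN$. ∎

## Appendix D: Proof for Proposition 5

The proof combines a discrete multiplier identity, of the kind used in [6,8], with a compactness argument in the manner of [15].

Let $T=2R>4/\sqrt b$, and put $Y=\mathbf B^T\mathbf x$. We first prove that
$$\|Y\|_{H^2(-R,R)}\ge\|\zeta(0)\|/C\quad\text{for all large }N. \tag{14}$$
Otherwise there are free motions, along a sequence $N\to\infty$, with $\|\zeta(0)\|=1$ and $Y\to0$ in $H^2(-R,R)$. By (4), $\|\zeta(t)\|$ is bounded on bounded intervals.

For each of the $2n$ chains, write $v_j=\dot y_j$. Then $y_N,v_N\to0$ uniformly, and (10) gives $\dot v_N,\phi_N\to0$ in $L^2(-R,R)$.

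### D.1 Energy identities

Put $\mathcal V_j=\phi_j^2/(2k_j)$ for $1\le j\le N$, put $\mathcal T_j=\mu_jv_j^2/2$ for $1\le j<N$, and set $\mathcal T_N=0$. With sums over $1\le j\le N$, define
$$E=\sum(\mathcal T_j+\mathcal V_j),\qquad Q=\frac1N\sum\big(j\mathcal T_j+(j-\tfrac12)\mathcal V_j\big),\qquad\Pi=-\frac1{2N}\sum\phi_j(v_j+v_{j-1}).$$
Then $0\le Q\le E$ and $|\Pi|\le C\|\zeta\|^2$. Summation by parts in (9) gives
$$\dot E=\phi_Nv_N-\phi_1v_0,\qquad\dot Q=\Pi+\phi_Nv_N, \tag{15}$$
$$\begin{aligned}2N\dot\Pi={}&\sum_{j=1}^{N-1}(k_{j+1}-k_j)v_j^2+\sum_{j=2}^{N-1}\Big(\frac1{\mu_j}-\frac1{\mu_{j-1}}\Big)\phi_j^2\\&+k_1v_0^2+\frac{\phi_1^2}{\mu_1}-k_Nv_N^2-\frac{\phi_N^2}{\mu_{N-1}}-\phi_1\dot v_0-\phi_N\dot v_N.\end{aligned} \tag{16}$$
The coefficients in the two sums are $\bar k'(j/N)+O(1/N)$ and $(1/\bar\mu)'(j/N)+O(1/N)$.

Dividing (16) by $N$ and integrating over $[-R,R]$, we obtain
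$$\int\phi_1^2\le C+\frac CN\int|\phi_1||\ddot p|.$$
By (11), $|\ddot p|\le C(1+|\ddot Y|+\sum_i|\boldsymbol\phi_{i1}|)$. Summing over the chains and absorbing the last term shows that
$$\text{all }\phi_1\text{ and }\ddot p\text{ are bounded in }L^2(-R,R). \tag{17}$$

### D.2 The displacements tend to zero

Fix $\delta>0$ with $2\delta<R-2/\sqrt b$. A tilde denotes convolution in time with a smooth probability density supported in $[-\delta,\delta]$. Then $\tilde\zeta$ is a free motion, and each of its time derivatives is bounded on $[-R,R]$ uniformly in $N$.

By (4), the same holds for $\tilde y_j$, uniformly in $j$. It also holds for
$$\tilde\phi_j=-m_i\ddot{\tilde y}_N-\sum_{l=j}^{N-1}\mu_l\ddot{\tilde y}_l.$$
Moreover $\tilde y_N,\tilde v_N,\tilde\phi_N\to0$ uniformly on $|t|\le R-\delta$.

Define
$$Z_j=\sqrt{\bar k\bar\mu}\,(j/N),\qquad h_j=\frac1{Nc(j/N)},\qquad X_j^\pm=\tilde\phi_j\pm Z_j\tilde v_j.$$
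We have $\mu_{j-1}=h_jZ_j+O(N^{-2})$ and $Z_{j-1}/k_j=h_j+O(N^{-2})$. Equation (9) can be written as
$$\phi_{j-1}=\phi_j-\mu_{j-1}\dot v_{j-1},\qquad v_{j-1}=v_j-\dot\phi_j/k_j.$$
Taylor's formula therefore gives, for $2\le j\le N$,
$$X_{j-1}^\pm(t)=X_j^\pm(t\mp h_j)+O(|\tilde v_j(t)|/N)+O_\delta(N^{-2}).$$

Put $t_N=R-\delta$ and $t_{j-1}=t_j-h_j$. Since $\sum h_j\le\int_0^1d\theta/c\le2/\sqrt b$, we have $t_1\ge\delta$. The numbers $\epsilon_j=\max_\pm\max_{|t|\le t_j}|X_j^\pm(t)|$ satisfy
$$\epsilon_{j-1}\le(1+C/N)\epsilon_j+O_\delta(N^{-2}),$$
so $\max_j\epsilon_j\to0$. Thus $\tilde\phi_j,\tilde v_j\to0$ on $[-\delta,\delta]$, uniformly in $j\ge1$. The same follows for $\tilde v_0=\tilde v_1+O_\delta(1/N)$ and for $\tilde y_0=\tilde y_N-\sum\tilde\phi_j/k_j$. The vertical displacements equal those of the quadrotors, so they tend to zero together with their derivatives.

By the Arzelà–Ascoli theorem, $\tilde p$ is precompact in $C^2[-\delta,\delta]$. By (11), each limit point solves $\mathbf M_0\ddot p+\mathbf G_0p=0$ with all $P_ip=0$. It vanishes by analyticity and (P). Therefore $\|\tilde\zeta(0)\|\to0$, and by (4), $\|\tilde\zeta\|\to0$ uniformly on $[-R,R]$.

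Finally, $|\mathbf x-\tilde{\mathbf x}|_M\le\delta\sup|\dot{\mathbf x}|_M\le C\delta$, with $C$ independent of $\delta$. Since $\delta$ can be taken arbitrarily small, we conclude with (17) that
$$|\mathbf x|_M,\ p,\ \dot p,\ y_0,\ v_0\to0\quad\text{uniformly on }[-R,R]. \tag{18}$$

### D.3 The energy tends to zero

By (15), (17) and (18), each chain has $E(t)=E(0)+o(1)$ uniformly.

Let $\varrho=\frac12\big(\bar k'/\bar\mu-\bar k(1/\bar\mu)'\big)$ and $\varrho_j=\varrho(j/N)$. Note that $\bar k'/\bar\mu+\bar k(1/\bar\mu)'=(c^2)'\ge b$, and that $\mathcal V_1,\mathcal V_N\to0$ in $L^1$. Discarding the two nonnegative boundary terms in (16), we obtain
$$\dot\Pi\ge\frac b2E+\sum\varrho_j(\mathcal T_j-\mathcal V_j)-o_{L^1}(1). \tag{19}$$

The middle term is controlled by the identity
$$\frac d{dt}\sum_{j=1}^{N-1}\varrho_j\mu_jy_jv_j=2\sum\varrho_j(\mathcal T_j-\mathcal V_j)-\sum(\varrho_j-\varrho_{j-1})\phi_jy_{j-1}+\varrho_N\phi_Ny_N-\varrho_0\phi_1y_0.$$
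The differentiated sum and the second sum on the right are at most $C|\mathbf x|_M\|\zeta\|$ in absolute value, so they tend to zero uniformly. The boundary terms tend to zero in $L^1$. Hence the middle term of (19), integrated against $R-|t|$, tends to zero.

Now multiply (19) by $R-|t|$, integrate, and use (15):
$$\frac{bR^2}2E(0)\le Q(R)+Q(-R)-2Q(0)+o(1)\le2E(0)+o(1).$$
Since $bR^2>4$, we get $E(0)\to0$ for every chain. Together with (18) and $\dot Y(0)\to0$, this gives $\|\zeta(0)\|\to0$. The contradiction proves (14).

### D.4 Conclusion

Normalize $\|\zeta(0)\|=1$. By (4), $\|Y\|_{H^3}\le CN^2$. The interpolation inequality
$$\|Y\|_{H^2}\le C\|Y\|_{L^2}^{1/3}\|Y\|_{H^3}^{2/3}$$
and (14) give $\|Y\|_{L^2}^2\ge N^{-8}/C$. Shifting the time interval costs only a constant. This proves the case $T>4/\sqrt b$.

For shorter times we use Turán's lemma in the form of [16]. If $f=\sum_{m=1}^da_me^{s_mt}$ and $I'\subset I$ are intervals, then
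$$\sup_I|f|\le e^{|I|\max|\operatorname{Re}s_m|}\big(C|I|/|I'|\big)^{d-1}\sup_{I'}|f|,$$
with an absolute constant $C$. By approximating $A_0$ with diagonalizable matrices, this applies to the components of $Y$, with $d\le CN$ and $|\operatorname{Re}s_m|\le a$. Taking $I=[0,5/\sqrt b]$ and $I'=[0,T]$ gives $\sup_{[0,T]}|Y|\ge e^{-CN}$. Since $|\dot Y|\le C$, the $L^2$ bound follows. ∎

## Appendix E: Proof for Proposition 6

Choose $T_1\in(0,T)$, with $T_1>4/\sqrt b$ if $T>4/\sqrt b$. Let $\gamma$ be given by Proposition 5 for the time $T_1$, and set
$$\alpha=\frac{\log(N^2/\gamma)}{T-T_1},\qquad\Theta=\frac{e^{\alpha T_1}}\gamma,\qquad k_\Omega=\Theta^2,\qquad k_R=\Theta^4.$$
Then $\alpha\to\infty$, $\alpha\le CN$, and $N\le\Theta\le\gamma^{-C}$ for large $N$.

### E.1 The Gramian

By (4), $\|\mathcal W\|\le a^2/(\alpha-2a)\le1$ for large $N$.

The form (5) is nondegenerate and invariant under $e^{A_0t}$, and $|\Omega(\zeta^\circ,\zeta)|\le C\|\zeta^\circ\|\|\zeta\|$. For a unit vector $\xi$, write $(\xi,\cdot)=\Omega(\zeta^\circ,\cdot)$. Then $\|\zeta^\circ\|\ge1/C$, and
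$$B_0^*e^{-A_0^*t}\xi=\mathbf B^T\mathbf x^\circ(t),$$
where $\mathbf x^\circ$ is the free motion starting at $\zeta^\circ$. Proposition 5 thus gives $\|\mathcal W^{-1}\|\le C\Theta$. Differentiating the integrand in (6) gives
$$\alpha\mathcal W+A_0\mathcal W+\mathcal WA_0^*=B_0B_0^*. \tag{20}$$

### E.2 Linearized closed loop

Take $\|z(0)\|=1$ and put $\xi=\mathcal W^{-1}\zeta$. Then $\delta\bar u=-B_0^*\xi$. The variations $\eta_{i_c}$ of the commanded attitudes are linear in $\delta\bar u$, with coefficients independent of $N$. With $\varepsilon_i=\eta_i-\eta_{i_c}$, the linearization of (7) gives
$$\delta u_i=\delta\bar u_i-f_{i_d}\,\varepsilon_i\times e_3,\qquad J_i\ddot\varepsilon_i+\Theta^2\dot\varepsilon_i+\Theta^4\varepsilon_i=0.$$

Initially $|\varepsilon|\le C\Theta$ and $\|\dot\zeta\|\le C\Theta$, so $|\dot\varepsilon|\le C\Theta^2$. Rescaling time by $\Theta^2$ yields
$$|\varepsilon(t)|+\Theta^{-2}|\dot\varepsilon(t)|\le C\Theta e^{-\Theta^2t/C}.$$
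By (20), $\dot\xi=-(\alpha+A_0^*)\xi+O(\Theta|\varepsilon|)$. Since $\alpha=o(\Theta^2)$, variation of constants gives $\|\xi(t)\|\le C\Theta e^{-(\alpha-a)t}$.

Now $\|\zeta\|\le\|\xi\|$, $|\eta_{i_c}|\le C\|\xi\|$, and $|\dot\eta_{i_c}|\le CN\|\xi\|+C\Theta|\varepsilon|$. Consequently, for $t\ge T$,
$$\|\Phi(t)\|\le CN\Theta e^{-(\alpha-a)t}+C\Theta^3e^{-\Theta^2t/C}\le\frac CN.$$

The linearized inputs are obtained from $z$ by a fixed number of sums and products of operators with norms at most $C\Theta^4$. The gain is therefore at most $\Theta^C$, which is bounded by $N^C$ if $T>4/\sqrt b$ and by $e^{CN}$ otherwise.

### E.3 Nonlinear closed loop

Fix $N$ so large that $\|\Phi(t)\|\le\frac14$ for $t\ge T$. The closed loop is smooth and autonomous, so $z(t)=\Phi(t)z(0)+o(\|z(0)\|)$ uniformly on $[0,2T]$. For small initial states, $\|z(t)\|\le\frac12\|z(0)\|$ on $[T,2T]$. Iterating this estimate proves both settling by time $T$ and local exponential stability. ∎
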